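# On the number of components in importance sampling with mixtures for random walks with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mixture algorithms for estimating $P(S_n>b)$ are studied for a random walk with a fixed number $n\ge2$ of non-negative increments. Each increment is drawn from a mixture of the original distribution and $K$ versions of it conditioned to exceed a threshold, and all weights and thresholds are optimized. For a regularly varying density with tail index $\alpha>1/2$ and fixed $K$, the smallest relative variance is determined up to a factor $1+o(1)$. For $K=1$ it is $b^{-1/2+o(1)}$. When the cumulative hazard is eventually concave with slope below one on a log-log scale, a critical number of thresholds separates vanishing from unbounded relative error. One threshold suffices for lognormal tails, whereas a Weibull tail with shape $\gamma<1$ requires $\log\log b/\log(1/\gamma)+O(1)$ thresholds.

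## 1. Introduction

The probability that a sum of heavy-tailed variables exceeds a high level is seldom available in closed form, and it is usually too small for standard Monte Carlo. Let $S_n=X_1+\dots+X_n$, where the $X_i$ are independent and non-negative with distribution function $F$, density $f$ and tail $\overline F=1-F>0$. The number $n\ge2$ is fixed, and the quantity to be computed is
$$p_b=P(S_n>b),\qquad b\to\infty .$$

In importance sampling the increments are generated from another distribution, and the indicator of $\{S_n>b\}$ is multiplied by the likelihood ratio. Let $\hat p_b$ be one replication of this unbiased estimator. The number of replications needed for a given relative precision is proportional to the *relative variance* $\operatorname{Var}(\hat p_b)/p_b^2$. The relative error is called *bounded* if this ratio stays bounded, and *asymptotically optimal*, or *vanishing*, if it tends to zero.

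Dupuis, Leder and Wang (2007) introduced the conditional mixture algorithm for regularly varying tails. Each increment is drawn either from $f$, or from $f$ conditioned to cover a fraction $a$ of the remaining distance to $b$. The relative error is bounded, and its limit is small when $a$ is near one. Hult and Svensson (2009) proved that it vanishes if $a\to1$ slowly enough, and proposed a variant with a generalized Pareto component. They do not determine the rate of convergence. In their experiments the conditional Monte Carlo estimator of Asmussen and Kroese (2006) usually does better. The exact error rate of that estimator was found by Asmussen and Kortschak (2012).

For lighter tails, Blanchet and Li (2011) obtain bounded relative error in the subexponential class by a different state-dependent change of measure. Blanchet and Liu (2012), who study ruin probabilities, point out that two components are unsuitable for tails such as the Weibull. They add finitely many conditioned components that interpolate between small and large jumps, and one component obtained by reflecting $f$. The idea of intermediate thresholds used below is theirs.

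This paper asks how well a conditional mixture with a given number of components can possibly do. We allow $K$ thresholds in each step and let all parameters depend on the past. There are two main results.

First, let $f$ be regularly varying with index $-\alpha-1$, where $\alpha>1/2$, and let $K$ be fixed. Theorem 3.4 gives the exact asymptotics of the smallest relative variance. If $\overline F(x)\sim x^{-\alpha}$, it is asymptotic to an explicit constant times
$$b^{-1+1/(2\sigma)},\qquad \sigma=1+(2\alpha-1)+\dots+(2\alpha-1)^{K-1}.$$
For $K=1$ this is $b^{-1/2}$, whatever $\alpha>1/2$ and $n$. The lower bound for $K=1$ also holds for generalized Pareto mixtures.

Second, let $\Lambda=-\log\overline F$ and suppose that $\beta(x)=x\Lambda'(x)/\Lambda(x)$ is eventually non-increasing and less than one. Theorem 4.1 shows that efficiency is decided by comparing $\beta(b)^K\log\Lambda(b)$ with an explicit constant. If its upper limit is smaller, the relative error can be made to vanish. If it is larger, the relative error cannot be kept bounded. The case of equality is not treated. In this class the two-component mixture remains efficient far beyond regular variation, and its transition occurs at the tail $\exp\{-\exp\sqrt{2\log2\,\log x}\}$. For Weibull tails no fixed number of conditioned components is enough. To our knowledge, neither the optimal rates nor this boundary have been determined before.

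Section 2 defines the algorithms and reduces each step to an approximation problem. Section 3 treats regularly varying tails and Section 4 treats lighter tails. Section 5 contains examples.

## 2. Dynamic mixture algorithms with several thresholds

**Algorithm 1.** In step $i=1,\dots,n$, draw $X_i$ from the density
$$q_0f(x)+\sum_{k=1}^Kq_k\frac{f(x)\mathbf 1\{x>c_k\}}{\overline F(c_k)} .$$
The probability vector $(q_k)$ and the thresholds $c_k$ may depend on $i$ and on the remaining distance $b-S_{i-1}$.

The conditional mixture algorithm has $K=1$ and, before the last step, $c_1=a(b-S_{i-1})$. In all our constructions the last increment is conditioned to exceed the remaining distance, so it contributes no variance. Any other increment is drawn from $f$ when the remaining distance is below a sufficiently large constant.

The lower bounds hold in a larger class. A *$K$-algorithm* draws $X_i$ from a density $w_i(x)f(x)$, where $w_i$ may depend measurably on $b,X_1,\dots,X_{i-1}$ and takes at most $K+1$ values as a function of $x$. We require the original law, restricted to $\{S_n>b\}$, to be absolutely continuous with respect to the sampling law. Put
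$$\rho_{n,K}(b)=\inf\frac{\operatorname{Var}(\hat p_b)}{p_b^2},$$
where the infimum is over all $K$-algorithms. Every upper bound below is attained by an instance of Algorithm 1.

The proofs use induction on the number of steps. Write $u_m(t)=P(S_m>t)$. For an algorithm with $m+1$ steps and level $b$, put
$$w=w_1,\qquad h(x)=u_m(b-x),\qquad u=u_{m+1}(b)=\int h\,dF .$$
The function $h$ is positive and non-decreasing, equals one on $(b,\infty)$, and satisfies $h(x)\ge\overline F(b-x)$. Absolute continuity forces $w>0$ $F$-almost everywhere. Let $D(x)$ be the variance of the estimator formed from the last $m$ steps, given $X_1=x$. Then
$$\operatorname{Var}(\hat p_b)=\Big(\int\frac{h^2}{w}\,dF-u^2\Big)+\int\frac Dw\,dF. \tag{2.1}$$
For a positive function $v$ define
$$Q(v)=\int\frac{(h-v)^2}{v}\,dF=\int\Big(\frac{h^2}v+v\Big)dF-2u .$$

**Lemma 2.1.**

(i) *If $w=v/Z$ with $Z=\int v\,dF$, the first term of (2.1) is at most $ZQ(v)$ and is equal to $uQ(uw)$.*

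(ii) *If $v$ takes at most $K+1$ values, there is a non-decreasing function $\tilde v$ of $h$, with at most $K+1$ values, such that $Q(\tilde v)\le Q(v)$.*

*Proof.* Expanding the square shows that the term in (i) equals $ZQ(v)-(Z-u)^2$. For $v=uw$ we have $Z=u$.

For (ii) we use the nearest-neighbour rule of scalar quantization (Lloyd, 1982). Let $\tilde v(x)$ be the smallest minimizer of $h(x)^2/y+y$ among the values $y$ of $v$. Of two values $y<y'$, the larger is strictly better exactly when $h(x)^2>yy'$. Hence $\tilde v$ is non-decreasing in $h$. ∎

## 3. Asymptotic analysis for regularly varying tails

In this section $K$ is fixed and $f$ is regularly varying with index $-\alpha-1$, where $\alpha>0$. We use the uniform convergence theorem, Karamata's theorem and the regular variation of inverses (Bingham, Goldie and Teugels, 1987, Section 1.5). In particular $bf(b)\sim\alpha\overline F(b)$, and $f(x)\asymp f(b)$ on $[b/2,b]$. We also use the subexponential property $u_m\sim m\overline F$. The letter $C$ denotes constants independent of $b$, and
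$$M(b)=\int_0^b\overline F(t)\,dt\ \ge\ b\overline F(b).$$

The first lemma shows that moderate increments contribute little to $Q$.

**Lemma 3.1.** *With $v_0=m\overline F(b)$,*
$$\int_0^{b/2}\frac{(h-v_0)^2}{v_0}\,dF=O\big(f(b)M(b)\big).$$

*Proof.* Following Asmussen and Kroese (2006), symmetry gives $u_m(t)=mE\overline F(Y)$, where $Y=\max(X_1,\dots,X_{m-1},t-S_{m-1})$. Always $Y\ge t/m$, and $Y=t-S_{m-1}$ when $S_{m-1}\le t/2$. Thus, for large $t$,
$$|\overline F(Y)-\overline F(t)|\le C\overline F(t)\min(1,S_{m-1}/t). \tag{3.1}$$
Taking expectations gives $|u_m(t)-m\overline F(t)|\le C\overline F(t)M(t)/t$. For $0\le x\le b/2$ it follows that
$$|h(x)-v_0|\le C\overline F(b)\,\frac{x+M(b)}b .$$
Hence $(h-v_0)^2/v_0\le Cf(b)(x+M(b))$ on this interval. Finally, $\int_0^{b/2}x\,dF\le M(b)$. ∎

### 3.1. The case $\alpha>1/2$

Put
$$r=2\alpha-1,\qquad\sigma=\sum_{j=1}^Kr^{j-1},\qquad\tau=\sum_{j=1}^Kjr^{j-1},\qquad G(t)=r\int_t^\infty\overline F(s)^2ds\sim t\overline F(t)^2 .$$
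Define $\delta=\delta(b)$ and $s_1,\dots,s_K$ by
$$s_K=\delta,\qquad s_kG(s_{k+1})=\delta^2\quad(1\le k<K),\qquad G(s_1)=\delta\overline F(b). \tag{3.2}$$

The first two relations make $s_k$ a continuous increasing function of $\delta$. It is regularly varying with index $e_k$, where $e_K=1$ and $e_k=2+re_{k+1}$. Thus $e_K<\dots<e_1=2\sigma-r^{K-1}$. The function $G(s_1)/\delta$ decreases strictly from $\infty$ to $0$ and has index $-(1+re_1)=-2\alpha\sigma$. So (3.2) has a unique solution, $\delta(b)$ is regularly varying with index $1/(2\sigma)$, and
$$1\ll s_K\ll\dots\ll s_1\ll b .$$
If $\overline F(x)\sim x^{-\alpha}$, then $\delta(b)\sim b^{1/(2\sigma)}$.

The index of $M$ is $(1-\alpha)^+$. This is less than $1/(2\sigma)$, because $\sigma<1/(1-r)$ when $\alpha<1$. With $\varepsilon_b=f(b)\delta(b)$ we therefore have
$$f(b)M(b)=o(\varepsilon_b),\qquad\overline F(b)^2=o(\varepsilon_b),\qquad\varepsilon_b=o(\overline F(b)). \tag{3.3}$$

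**Lemma 3.2.** *On $(0,\infty)^K$ the function*
$$\Phi_m(z)=\frac mrz_1^{-r}+\frac{2m}{\sqrt r}\sum_{k=1}^{K-1}z_k^{1/2}z_{k+1}^{-r/2}+z_K$$
*attains its minimum, which is $\Phi_m^*=2\alpha\sigma\,r^{-\tau/\sigma}m^{1-r^K/(2\alpha\sigma)}$.*

*Proof.* Write the $K+1$ terms as $\pi_kY_k$, with $\pi_0=1$, $\pi_k=2r^k$ for $0<k<K$, and $\pi_K=r^K$. Then $\sum\pi_k=2\alpha\sigma$. In $\prod Y_k^{\pi_k}$ the powers of each $z_k$ cancel. Since $\sum_{k=0}^{K-1}(2k+1)r^k+Kr^K=2\alpha\tau$, the product equals $m^{2\alpha\sigma-r^K}r^{-2\alpha\tau}$. The weighted arithmetic-geometric mean inequality now gives $\Phi_m\ge\Phi_m^*$.

Choose $z_K,\dots,z_1$ successively so that $Y_K=\dots=Y_1=\Phi_m^*/(2\alpha\sigma)$. The value of the product forces $Y_0$ to be the same, so equality holds. ∎

For a minimizer $z$ of $\Phi_m$ put $t_k=z_ks_k$. Let $v^*$ be the step function with jumps at $b-t_1,\dots,b-t_K$ and successive values
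$$v_0=m\overline F(b),\qquad v_k=m\sqrt{\frac{G(t_{k+1})}{rt_k}}\quad(0<k<K),\qquad v_K=1. \tag{3.4}$$
By (3.2), $v_k\asymp G(s_{k+1})/\delta$ for $0\le k<K$, so $v^*$ is non-decreasing for large $b$. After normalization, $v^*f$ is therefore a density of the form in Algorithm 1.

**Lemma 3.3.** *We have $Q(v^*)\sim\Phi_m^*\varepsilon_b$. Moreover $Q(v)\ge(\Phi_m^*+o(1))\varepsilon_b$, uniformly over positive functions $v$ with at most $K+1$ values.*

*Proof.* Given $b/2=t_0\ge t_1\ge\dots\ge t_{K+1}=0$, put $I_k=(b-t_k,b-t_{k+1}]$. Since $\int_{b/2}^bh\,dF=O(f(b)M(b))$, every positive $v$ satisfies
$$\int_{b/2}^b\frac{(h-v)^2}v\,dF=\int_{b/2}^b\Big(\frac{h^2}v+v\Big)dF+o(\varepsilon_b). \tag{3.5}$$

Suppose first that $t_k/s_k\to z_k\in(0,\infty)$ for $1\le k\le K$. Uniform convergence gives
$$F(I_k)\sim f(b)t_k\quad(k\ge1),\qquad\int_{I_k}h^2dF\sim\frac{m^2}rf(b)G(t_{k+1})\quad(k<K).$$
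Also $F(I_0)=O(\overline F(b))$ and $\int_{I_K}h^2dF=O(f(b))$. Let $v=v_k$ on $I_k$, where $v_0\sim m\overline F(b)$ and $v_K\to1$. Apply the arithmetic-geometric mean inequality on $I_1,\dots,I_{K-1}$ and use (3.2) and (3.3). This gives
$$\int_{b/2}^b\Big(\frac{h^2}v+v\Big)dF\ge(\Phi_m(z)+o(1))\varepsilon_b, \tag{3.6}$$
with equality for the values (3.4). Since $v^*=h$ on $(b,\infty)$, Lemma 3.1 proves the first claim.

For the second claim, consider a sequence $b\to\infty$ along which $Q(v)=O(\varepsilon_b)$. By Lemma 2.1 we may take $v$ to be a non-decreasing function of $h$. It suffices to show that a subsequence satisfies the conditions for (3.6).

Since $Q(v)=o(\overline F(b))$, the value $v_K$ of $v$ on $(b,\infty)$ tends to one. On $[0,\sqrt b]$, whose mass tends to one, $h\sim m\overline F(b)$ uniformly. So $v$ takes a value $v_0\sim m\overline F(b)$ somewhere on this interval. Apart from endpoints, we can therefore write $v=v_k$ on $I_k$ with $v_0\le\dots\le v_K$, where some $I_k$ may be empty.

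The right side of (3.5) is $O(\varepsilon_b)$. We have $v\ge v_k$ on $(b-t_k,b)$ and $v\le v_k$ on $(b/2,b-t_{k+1})$. Hence
$$v_kt_k=O(\delta)\quad(k\ge1),\qquad G(t_{k+1})-G(b/2)=O(\delta v_k)\quad(k<K).$$
The term $G(b/2)=O(b\overline F(b)^2)=o(\delta v_0)$ can be dropped. Consequently
$$t_K=O(\delta),\qquad t_kG(t_{k+1})=O(\delta^2)\quad(1\le k<K),\qquad G(t_1)=O(\delta\overline F(b)).$$

Compare these relations with (3.2), recalling that $G$ is decreasing and regularly varying with negative index. Induction downwards from $k=K$ gives $t_k=O(s_k)$. Induction upwards from $k=1$ gives $s_k=O(t_k)$. Thus the ratios $t_k/s_k$ converge in $(0,\infty)$ along a subsequence. ∎

We can now prove the first main result.

**Theorem 3.4.** *Let $f$ be regularly varying with index $-\alpha-1$, where $\alpha>1/2$. For fixed $n\ge2$ and $K\ge1$,*
$$\rho_{n,K}(b)\sim A_n\frac{\delta(b)}b,\qquad A_n=\frac{2\alpha^2\sigma}{n}\,r^{-\tau/\sigma}\sum_{m=1}^{n-1}m^{1-r^K/(2\alpha\sigma)} .$$
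*This is attained asymptotically by sampling $X_i$, $i<n$, from the density proportional to $v^*f$, computed with $m=n-i$ and with the remaining distance in place of $b$.*

*Proof.* With $A_1=0$ we have $(m+1)A_{m+1}=\alpha\Phi_m^*+mA_m$.

*Upper bound.* Let $R_m(t)$ be the relative variance of the stated algorithm with $m$ steps and level $t$. It is zero if $m=1$ or $t<0$. Assume that $R_m$ is bounded and that $R_m(t)\le(A_m+o(1))\delta(t)/t$. By (2.1) and Lemma 2.1,
$$R_{m+1}(b)\le\frac Z{u^2}\Big(Q(v^*)+\int_0^bR_m(b-x)\frac{h(x)^2}{v^*(x)}F(dx)\Big), \tag{3.7}$$
where $Z=\int v^*dF\sim(m+1)\overline F(b)\sim u$.

By bounded convergence, the integral over $[0,b/2]$ is at most $(mA_m+o(1))\overline F(b)\delta/b$. Over $(b/2,b-t_K]$ it is at most $O(\varepsilon_b)\sup_{t\ge t_K}R_m(t)=o(\varepsilon_b)$. Over $(b-t_K,b]$ it is $O(f(b))=o(\varepsilon_b)$.

Since $\varepsilon_b\sim\alpha\overline F(b)\delta/b$, Lemma 3.3 gives $R_{m+1}(b)\le(A_{m+1}+o(1))\delta/b$. The convention for short distances makes $R_{m+1}$ bounded.

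*Lower bound.* Assume that $\rho_{m,K}(t)\ge(A_m+o(1))\delta(t)/t$, which is trivial for $m=1$. It suffices to consider $K$-algorithms with $m+1$ steps and relative variance $O(\delta/b)$. Put $v=uw$. By Lemmas 2.1 and 3.3, the first term of (2.1), divided by $u^2$, is
$$\frac{Q(v)}u\ge\Big(\frac{\alpha\Phi_m^*}{m+1}+o(1)\Big)\frac\delta b .$$

The Cauchy–Schwarz inequality gives
$$\int|h-v|\,dF\le\sqrt{uQ(v)}=o(\overline F(b)). \tag{3.8}$$
Hence $\int_0^{\sqrt b}w\,dF\to m/(m+1)$. A second application gives $\int_0^{\sqrt b}w^{-1}dF\ge(m+1)/m+o(1)$.

For almost every $x$ the remaining steps form a $K$-algorithm for the level $b-x$, so $D(x)\ge h(x)^2\rho_{m,K}(b-x)$. The second term of (2.1), divided by $u^2$, is therefore at least $(mA_m/(m+1)+o(1))\delta/b$. Adding the two bounds completes the induction. ∎

The generalized Pareto mixture need not be a $1$-algorithm, but it obeys the same lower bound.

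**Proposition 3.5.** *Under the assumptions of Theorem 3.4, suppose that each $X_i$, $i<n$, is drawn from $pf+(1-p)g$, where the density $g$ vanishes on $(-\infty,c]$ and is non-increasing on $(c,\infty)$. Here $p,c,g$ may depend on $i$, $b$ and the past. The last step is arbitrary, subject to absolute continuity on $\{S_n>b\}$. Then the relative variance is at least $(1+o(1))\rho_{n,1}(b)$.*

*Proof.* Now $w=p+(1-p)g/f$ satisfies $\int w\,dF\le1$. The first term of (2.1) is thus at least $uQ(v)$, where $v=uw$, and (3.8) remains valid. The induction above applies once the lower bound of Lemma 3.3 is verified for $v$, with $K=1$.

Assume $Q(v)=O(\varepsilon_b)$ and put $\tilde g=u(1-p)g$. By (3.8), for each $\eta>0$,
$$\int_b^{(1+\eta)b}\tilde g(x)\,dx\sim(1-(1+\eta)^{-\alpha})\overline F(b).$$
If $c<b$, monotonicity and $\eta\downarrow0$ give $\tilde g(b)\ge(1+o(1))f(b)$. With $t=\min((b-c)^+,b/2)$ we obtain, in all cases,
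$$\int_{b-t}^bv\,dF\ge(1+o(1))f(b)t .$$
So $t=O(\delta)$ by (3.5). Thus $v$ is constant on $[0,b-t]$, and by (3.8) this constant is asymptotic to $m\overline F(b)$. As in Lemma 3.3, $G(t)=O(\delta\overline F(b))$, so $t\asymp\delta$. The intervals $(b/2,b-t]$ and $(b-t,b]$ then contribute at least $(\Phi_m(t/\delta)+o(1))\varepsilon_b$ to (3.5). ∎

### 3.2. The case $\alpha\le1/2$

For these tails, additional thresholds do not improve the exponent, and it is attained with $a=1$.

**Proposition 3.6.** *Let $f$ be regularly varying with index $-\alpha-1$, and fix $n\ge2$ and $K\ge1$. If $0<\alpha<1/2$, then $\rho_{n,K}(b)\asymp\overline F(b)$. If $\alpha=1/2$, then $\rho_{n,K}(b)=b^{-1/2+o(1)}$.*

*Proof.* Put $H(b)=(b\overline F(b))^{-1}\int_0^b\overline F(t)^2dt$. Then $H(b)\ge M(b)/b$, the index of $H$ is $-\alpha$, and $H\asymp\overline F$ if $\alpha<1/2$. Take $v=m\overline F(b)$ on $[0,b]$ and $v=1$ on $(b,\infty)$. Then $\int_{b/2}^b(h^2/v+v)\,dF=O(\overline F(b)H(b))$. Lemma 3.1 and (3.7), with $v$ in place of $v^*$, give $R_m=O(H)$ by induction.

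For the lower bound, fix $K+2$ disjoint closed intervals $U\subset(0,1)$ of positive length. On each, $h(yb)/\overline F(b)\to m(1-y)^{-\alpha}$ uniformly, and the limiting ranges are disjoint. If $v$ has at most $K+1$ values, then on one of the sets $bU$ we have $|h-v|\ge\overline F(b)/C$ and $h\le C\overline F(b)$. Since $F(bU)\asymp\overline F(b)$, it follows that $Q(v)\ge\overline F(b)^2/C$. Lemma 2.1 gives $\rho_{n,K}(b)\ge\overline F(b)/C$. ∎

## 4. Achieving asymptotically optimal relative error for lighter tails

Let $\Lambda=-\log\overline F$, $\lambda=f/\overline F$ and $\beta(x)=x\lambda(x)/\Lambda(x)$. In this section we assume:

**(H)** There are $x_0$ with $\Lambda(x_0)>0$ and $\beta_0<1$ such that $\beta$ is non-increasing and at most $\beta_0$ on $[x_0,\infty)$.

Put $\gamma=\lim_{x\to\infty}\beta(x)\in[0,1)$. Integrating $\beta(x)/x$ gives
$$(t/b)^{\beta(t)}\le\frac{\Lambda(t)}{\Lambda(b)}\le(t/b)^{\beta(b)},\qquad x_0\le t\le b. \tag{4.1}$$
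Thus $\Lambda(yb)/\Lambda(b)\to y^\gamma$ locally uniformly on $(0,1]$. Also $\lambda$ decreases to zero on $[x_0,\infty)$, so $\Lambda$ is concave there.

By Pitman (1980), a distribution is subexponential if its hazard rate eventually decreases to zero and $e^{x\lambda(x)}f(x)$ is integrable at infinity. This applies here, because $x\lambda(x)\le\beta_0\Lambda(x)$ and $\Lambda(X_1)$ is standard exponential. Hence $u_m\sim m\overline F$.

We next define the critical constant $\kappa_\gamma$. Put $\kappa_0=\log2$. For $\gamma>0$, the function $\psi(z)=2z^\gamma+(1-z)^\gamma$ is strictly concave on $[0,1]$. It rises from $1$ to a maximum above $2$ and then falls to $2$. For $0<y\le1$, let $T(y)$ be the smallest root $z$ of $\psi(z)+(1-y)^\gamma=2$. Then $T$ is continuous and
$$\psi(z)+(1-y)^\gamma\ \begin{cases}<2,&0\le z<T(y),\\>2,&T(y)<z<1.\end{cases} \tag{4.2}$$

We have $0<T(y)<y$, since $T(1)<1$ and $y^\gamma+(1-y)^\gamma>1$ on $(0,1)$. From $\gamma y\le1-(1-y)^\gamma\le y$ we then get $\gamma y/2\le T(y)^\gamma\le y$. Let $y_0=1$ and $y_{k+1}=T(y_k)$. The increments of the sequence $\gamma^k\log(1/y_k)$ lie in $[0,\gamma^k\log(2/\gamma)]$. It therefore increases to a limit
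$$\kappa_\gamma=\lim_{k\to\infty}\gamma^k\log(1/y_k)\in(0,\infty).$$

**Theorem 4.1.** *Assume (H) and fix $n\ge2$. Let $K(b)\ge1$ be integer-valued and non-decreasing, possibly constant, and put*
$$\Gamma(b)=\beta(b)^{K(b)}\log\Lambda(b).$$

(a) *If $\limsup\Gamma(b)<\kappa_\gamma$, then $\rho_{n,K(b)}(b)\to0$, and an instance of Algorithm 1 achieves this.*

(b) *Along any sequence $b\to\infty$ on which $\liminf\Gamma(b)>\kappa_\gamma$, we have $\rho_{n,K(b)}(b)\to\infty$.*

In the proof we write $K=K(b)$, $\phi=\log\Lambda(b)$ and $\Delta(t)=\Lambda(b)-\Lambda(b-t)$, so that $\overline F(b-t)=\overline F(b)e^{\Delta(t)}$. Concavity and (4.1) give
$$\lambda(b)t\le\Delta(t)\le\Lambda(b)\big(1-(1-t/b)^{\beta_0}\big),\qquad0\le t\le b-x_0. \tag{4.3}$$
Both parts use a sequence of distances $b=t_0>t_1>\cdots$, for which we put $d_k=\log(b/t_k)$.

*Proof of (a).* Choose $0<\kappa<\kappa'<\kappa_\gamma$ with $\Gamma(t)\le\kappa$ for all large $t$.

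*Step 1: the thresholds.* Put $t_*=b/(\phi\Lambda(b))$. By (4.1), $t_*\to\infty$ and
$$\Lambda(t_*)\ge\Lambda(b)^{1-\beta_0}/\phi. \tag{4.4}$$
The first $J$ distances are chosen as follows.

- If $\gamma>0$, let $z_0=1$ and $z_{k+1}=(1+\epsilon)T(z_k)$ for $k<J$. Fix $J$ large and then $\epsilon>0$ small, so that $z_0>\dots>z_J$ and $\gamma^J\log(1/z_J)\ge\kappa'$. Put $t_k=z_kb$ for $k\le J$.
- If $\gamma=0$, let $J=1$ and let $t_1$ be the smallest $t\ge t_*$ with $\Lambda(t)\ge e^{-\kappa'}\Lambda(b)$. Then $t_1/b\to0$, since $\Lambda$ is slowly varying.

For $k\ge J$ put
$$t_{k+1}=\min\{t\ge t_*:\ \Lambda(t)\ge\Lambda(b)t_k/b\}, \tag{4.5}$$
and stop at the first index $L$ with $t_L=t_*$.

*Step 2: $L\le K$ for large $b$.* If $J\le k<L-1$, then $\Lambda(t_{k+1})=\Lambda(b)e^{-d_k}$, so (4.1) gives $\beta(t_{k+1})d_{k+1}\ge d_k$. The choice of the first $J$ distances then yields
$$d_j\prod_{k=1}^j\beta(t_k)\ge\kappa',\qquad J\le j<L. \tag{4.6}$$
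In this range the $d_j$ grow at least geometrically, and they are at most $\log(b/t_*)\sim\phi$. Hence $L=O(\log\phi)$ and $\sum_{k<L}d_k=O(\phi)$.

Suppose that $L>K$. If $\gamma>0$, the hypothesis forces $K\to\infty$. So in both cases $K\ge J$ for large $b$, and $\beta(t_*)/K\to0$. For $1\le k\le K$,
$$\beta(t_k)^K\le\beta(t_k)^{K(t_k)}\le\frac\kappa{\log\Lambda(t_k)}\le\frac\kappa\phi\Big(1-\frac{\beta(t_*)d_k}\phi\Big)^{-1},$$
where $\beta(t_*)d_k/\phi\le\beta_0+o(1)$. Taking geometric means,
$$d_K\prod_{k=1}^K\beta(t_k)\le\frac{\kappa d_K}\phi\exp\{O(\beta(t_*)/K)\}\le\kappa+o(1).$$
This contradicts (4.6).

*Step 3: the second moment.* With $m+1$ steps left, use the thresholds $c_k=b-t_k$, $1\le k\le L$. Take $q_k=1/\Lambda(b)$ for $0<k<L$, and divide the remaining mass between $q_0$ and $q_L$ in the ratio $m:1$. Later steps use the same rule at the remaining distance $t\le b$, and so need at most $K(t)\le K$ thresholds.

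Let $V_m(t)$ be the second moment with $m$ steps and level $t$. Then $V_1=\overline F^2$, and $V_m(t)=1$ for $t<0$. Assume that $V_m\sim m^2\overline F^2$ and that $V_m\le C\overline F^2$ everywhere. Put $I_k=(b-t_k,b-t_{k+1}]$ for $k<L$ and $I_L=(b-t_*,\infty)$. On $I_k$ we have $w\ge q_k/\overline F(b-t_k)$. Therefore
$$\frac{V_{m+1}(b)}{\overline F(b)^2}\le\sum_{k=0}^L\frac{W_k}{q_k},\qquad W_k=\frac{\overline F(b-t_k)}{\overline F(b)^2}\int_{I_k}V_m(b-x)\,F(dx).$$

There is a constant $\eta\in(0,1)$ such that, for large $b$,
$$\Delta(t)\le\eta\Lambda(b)t/b\quad(0\le t\le t_1),\qquad2\Delta(b-t_1)\le\eta\Lambda(b-t_1). \tag{4.7}$$
The first bound follows from (4.3), since $t_1/b$ stays away from one. For the second, consider the ratio $2\Delta(b-t_1)/\Lambda(b-t_1)$. If $\gamma>0$, it tends to $2(1-z_1^\gamma)/(1-z_1)^\gamma$, which is less than one by (4.2). If $\gamma=0$, its upper limit is at most $2(1-e^{-\kappa'})<1$.

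The terms $W_k$ are of four types.

*Type (i): $k=0$.* The function $2\Delta-\eta\Lambda$ is convex on $[x_0,b-t_1]$. It is non-positive at both endpoints, by (4.7) and because $\Delta(x)\to0$ for fixed $x$. Hence, on $I_0$,
$$V_m(b-x)/\overline F(b)^2\le Ce^{2\Delta(x)}\le Ce^{\eta\Lambda(\max(x,x_0))}.$$
The right side is $F$-integrable, so $W_0\to m^2$ by dominated convergence.

*Type (ii): $1\le k<J$.* Here $\gamma>0$. Using $f=\lambda\overline F$ and $\int_{I_k}\lambda\le\Lambda(b)$,
$$W_k\le C\Lambda(b)\exp\Big\{\Lambda(b)\Big(2-(1-z_k)^\gamma-\min_{z_{k+1}\le z\le z_k}\psi(z)+o(1)\Big)\Big\}.$$
By (4.2), $W_k/q_k\to0$.

*Type (iii): $J\le k<L$.* By (4.5) and (4.7), $\Delta(t_k)\le\eta\Lambda(t_{k+1})$. Thus
$$W_k\le Ce^{2\Delta(t_k)-2\Lambda(t_{k+1})}\le Ce^{-2(1-\eta)\Lambda(t_*)}.$$
By (4.4) and $L=O(\log\phi)$, the sum of these terms $W_k/q_k$ tends to zero.

*Type (iv): $k=L$.* Since $\Delta(t_*)\le1/\phi\to0$, we have $\overline F(b-t_*)\sim\overline F(b)$. As $V_m$ is bounded, $W_L\to1$.

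Altogether,
$$\limsup_{b\to\infty}\frac{V_{m+1}(b)}{\overline F(b)^2}\le m(m+1)+(m+1)=(m+1)^2 .$$
Also $V_{m+1}\ge u_{m+1}^2$, and $V_{m+1}$ is bounded at short distances. This completes the induction, so $V_n(b)\sim p_b^2$. ∎

*Proof of (b).* We construct $K+1$ disjoint open intervals $U_0,\dots,U_K$ such that
$$\Pi_k=\frac{F(U_k)}{\overline F(b)^2}\int_{U_k}\overline F(b-x)^2F(dx)\to\infty,\quad\text{uniformly in }k. \tag{4.8}$$
This suffices. A non-decreasing function $v$ with at most $K+1$ values is constant on some $U_k$. The arithmetic-geometric mean inequality then gives $Q(v)\ge2\overline F(b)\sqrt{\Pi_k}-2u$. By Lemma 2.1,
$$\rho_{n,K}(b)\ge\frac{2\overline F(b)}{p_b}\min_k\sqrt{\Pi_k}-2\to\infty .$$

*Step 1: the intervals.* Write $\beta=\beta(b)$. Choose $\kappa_\gamma<\kappa'<\kappa$ with $\Gamma(b)\ge\kappa$ eventually along the sequence. Put $t_k=z_kb$, where $z_0=1$ and $z_1,\dots,z_J$ are as follows.

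- If $\gamma>0$, let $z_{k+1}=(1-\epsilon)T(z_k)$ for $k<J$, with $J$ and $\epsilon>0$ fixed.
- If $\gamma=0$, let $J=1$ and $z_1=\omega^{1/\beta}$, with $\omega<1/2$ fixed.

For $k\ge J$ put $z_{k+1}=(\beta z_k/8)^{1/\beta}\le z_k/8$. Then $\beta d_{k+1}=d_k+\log(8/\beta)$, so
$$\beta^kd_k\le\beta^Jd_J+\frac{\beta^J\log(8/\beta)}{1-\beta},\qquad k\ge J .$$
Take $J$ large and then $\epsilon$ small if $\gamma>0$, and take $\omega$ close to $1/2$ if $\gamma=0$. The right side is then at most $\kappa'$ for large $b$.

Since $\beta^K\phi\ge\kappa$, we get $d_K\le(\kappa'/\kappa)\phi$. This also holds for large $b$ if $K<J$, because $d_K$ is then bounded. Moreover $\beta\ge\kappa/\phi$, and so
$$B:=\lambda(b)t_K=\beta\Lambda(b)z_K\ge\frac\kappa\phi\,\Lambda(b)^{1-\kappa'/\kappa}\to\infty .$$
In particular $t_K\to\infty$. Put $U_k=(b-t_k,b-t_{k+1})$ for $k<K$, and $U_K=(b-t_K,\infty)$.

*Step 2: proof of (4.8).* By (4.3), $\Pi_K\ge e^{\Delta(t_K)}\ge e^B$.

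For $k<K$ choose a point $t'\in(t_{k+1},t_k)$. If $\gamma>0$ and $k<J$, take $t'=z'b$ with a fixed $z'\in(z_{k+1},T(z_k))$. Otherwise take $t'=2t_{k+1}$. Then $\lambda(b)(t'-t_{k+1})\ge B/C$, so by concavity $\overline F(b-t_{k+1})\le\overline F(b-t')/2$ for large $b$. Restricting the integral in (4.8) to $(b-t',b-t_{k+1})$ gives
$$\Pi_k\ge\tfrac14\exp\{\Delta(t_k)+\Delta(t')-2\Lambda(t')\}.$$
It remains to bound the exponent.

- If $\gamma>0$ and $k<J$, it equals $\Lambda(b)\big(2-(1-z_k)^\gamma-\psi(z')+o(1)\big)$. This tends to infinity by (4.2).
- If $\gamma=0$ and $k=0$, then by (4.1) it is at least $\Lambda(b)(1-2^{1+\beta}\omega)$, which tends to infinity.
- If $k\ge J$, then by (4.1) and (4.3) it is at least $\lambda(b)t_k-4z_{k+1}^\beta\Lambda(b)=\lambda(b)t_k/2\ge B/2$.

This proves (4.8). ∎

## 5. Examples

### 5.1. Pareto tails

Let $\overline F(x)=(1+x)^{-\alpha}$ with $\alpha>1/2$. For the two-component mixture, Theorem 3.4 reads
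$$\rho_{n,1}(b)\sim\frac{2\alpha^2}{(2\alpha-1)n}\sum_{m=1}^{n-1}m^{1/(2\alpha)}\;b^{-1/2}.$$
In step $i$, an asymptotically optimal threshold corresponds to
$$1-a=(n-i)^{1/(2\alpha)}(b-S_{i-1})^{-1/2}.$$
The table gives the exponent $e$ in $\rho_{n,K}(b)\asymp b^{-e}$.

| | $K=1$ | $K=2$ | $K=3$ | limit as $K\to\infty$ |
|---|---|---|---|---|
| $\alpha=3/4$ | $1/2$ | $2/3$ | $5/7$ | $3/4$ |
| $\alpha=1$ | $1/2$ | $3/4$ | $5/6$ | $1$ |
| $\alpha=2$ | $1/2$ | $7/8$ | $25/26$ | $1$ |

By (3.1), the Asmussen–Kroese estimator has relative variance $O(M(b)/b)$. For $\alpha>1/2$ and every fixed $K$, this is smaller than $\rho_{n,K}(b)$ by a power of $b$. Its asymptotic advantage over the conditional mixture therefore cannot be removed by tuning.

### 5.2. Lognormal tails

Let $\log X_1$ be standard normal. Then $\Lambda(x)=\Psi(\log x)$, where $\Psi(y)\sim y^2/2$, $\Psi'(y)\sim y$ and $\Psi''(y)\to1$. So $\Psi'/\Psi$ is eventually decreasing, and (H) holds with $\gamma=0$.

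For $K=1$ we have $\Gamma(b)\sim4\log\log b/\log b\to0$. The construction in Theorem 4.1(a) then reduces to the two-component conditional mixture with
$$q_0=\frac{n-i}{n-i+1},\qquad1-a=\frac1{\Lambda(t)\log\Lambda(t)},\qquad t=b-S_{i-1},$$
and its relative error vanishes.

### 5.3. Between lognormal and Weibull tails

Let $\overline F(x)=\exp\{-\exp(c(\log x)^\theta)\}$ for large $x$, where $c>0$ and $0<\theta<1$. Then (H) holds with $\gamma=0$, and for fixed $K$,
$$\Gamma(b)=c^{K+1}\theta^K(\log b)^{(K+1)\theta-K}.$$
Thus $\rho_{n,K}(b)\to0$ if $\theta<K/(K+1)$, and $\rho_{n,K}(b)\to\infty$ if $\theta>K/(K+1)$. Each additional threshold strictly enlarges the class of tails that can be handled.

At $\theta=K/(K+1)$ the limit is zero or infinity according as $c^{K+1}$ is smaller or larger than $(1+1/K)^K\log2$. For $K=1$ the transition is at $\theta=1/2$ and $c=\sqrt{2\log2}$.

### 5.4. Weibull tails

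Let $\overline F(x)=\exp(-x^\gamma)$ with $0<\gamma<1$. Then $\Gamma(b)=\gamma^{K+1}\log b$. Put
$$k(b)=\frac{\log\log b-\log\kappa_\gamma}{\log(1/\gamma)}-1 .$$
For every $\epsilon>0$, vanishing relative error is achieved with $\lceil k(b)+\epsilon\rceil$ thresholds. With $K=\lfloor k(b)-\epsilon\rfloor$, the relative error of every $K$-algorithm tends to infinity. For $\gamma=1/2$ the recursion gives $y_1=9/25$, $y_2\approx0.0105$ and $\kappa_{1/2}\approx1.83$.

A mixture of a bounded number of conditioned versions of $f$ has a density ratio with a bounded number of values. For Weibull sums, a dynamic mixture with boundedly many components and bounded relative error must therefore contain a component of another kind. The reflected density that Blanchet and Liu (2012) use for the ruin problem is a component of that sort.

## References

Asmussen, S. and Kortschak, D. (2012). On error rates in rare event simulation with heavy tails. *Proceedings of the 2012 Winter Simulation Conference*.

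Asmussen, S. and Kroese, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. *Adv. Appl. Probab.* 38, 545–558.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Blanchet, J. and Li, C. (2011). Efficient rare event simulation for heavy-tailed compound sums. *ACM Trans. Model. Comput. Simul.* 21.

Blanchet, J. and Liu, J. (2012). Efficient simulation and conditional functional limit theorems for ruinous heavy-tailed random walks. *Stochastic Process. Appl.* 122. arXiv:1006.2808.

Dupuis, P., Leder, K. and Wang, H. (2007). Importance sampling for sums of random variables with regularly varying tails. *ACM Trans. Model. Comput. Simul.* 17.

Hult, H. and Svensson, J. (2009). On importance sampling with mixtures for random walks with heavy tails. arXiv:0909.3333.

Lloyd, S. P. (1982). Least squares quantization in PCM. *IEEE Trans. Inform. Theory* 28, 129–137.

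Pitman, E. J. G. (1980). Subexponential distribution functions. *J. Austral. Math. Soc. Ser. A* 29, 337–347.
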